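# The swap regret of online principal curves of bounded length

Claude

*Autonomous unpublished manuscript*

**Résumé.** Les bornes de regret connues pour les courbes principales en ligne prennent pour référence une seule courbe fixe. Nous demandons que chaque courbe produite soit presque optimale pour les observations reçues pendant son utilisation, ce que mesure le *swap regret*. Pour des suites déterministes dans la boule unité, à dimension $d\ge2$ et longueur $L\ge1$ fixées, sa valeur minimax est comprise, à constantes près, entre $T/(\log T)^5$ et $T(\log\log T/\log T)^3$. Nous en déterminons l'ordre exact dans deux régimes précisés ci-dessous, celui du faible bruit et celui des courbes longues.

**Mots-clés.** Auto-consistance, Borne inférieure, Courbes principales en ligne, Swap regret.

**Abstract.** Known regret bounds for online principal curves have order $\sqrt{kT}$ against one fixed line with $k$ segments. We ask whether they can be strengthened so that each output curve is nearly optimal for the observations received while it is in use. This analogue of self-consistency is measured by the swap regret. For deterministic sequences in the unit ball, with dimension $d\ge2$ and length bound $L\ge1$ fixed, we show that the minimax swap regret lies between $T/(\log T)^5$ and $T(\log\log T/\log T)^3$, up to constants. Hence no rate $T^{1-\alpha}$ with $\alpha>0$ is attainable, even in the plane. We also find the exact order in two regimes, for any fixed $b>2$. If the best curve has mean loss at most $\sigma^2$, where $T^{-1/(20d)}\le\sigma\le\min\{(\log T)^{-b},L^{-1/(d-1)}\}$, the order is $\sigma^2T\log(1/\sigma)/\log T$. For unrestricted sequences and $(\log T)^{b(d-1)}\le L\le T^{1/40}$, it is $L^{-2/(d-1)}T\log L/\log T$.

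**Keywords.** Lower bound, Online principal curves, Self-consistency, Swap regret.

## 1 Introduction

The first principal component summarizes a cloud of points by a straight line, and a principal curve does so by a line that may bend. Hastie and Stuetzle [1] characterized such a curve $\mathbf f$ by self-consistency:

$$\mathbf f(s)=\mathbb E[X\mid s_{\mathbf f}(X)=s],\tag{1}$$

where $s_{\mathbf f}(X)$ is the parameter of the projection of $X$ on $\mathbf f$. Equivalently, someone who sees only the projection cannot transform it into a better approximation of $X$ in mean square. Kégl, Krzyżak, Linder and Zeger [2] replaced (1) by minimization of the mean squared distance under a length constraint.

Li, Guedj and Loustau [3] set (1) aside as infeasible for a data stream and carried the second definition to the online setting. Their quasi-Bayesian procedure competes with every fixed lattice line with $k$ segments, up to a remainder of order $\sqrt{kT}$; see also [4]. This controls the total loss. It does not say that an output curve is close to being a principal curve of the observations on which it was used.

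We study how far the result of [3] can be improved in this direction. In the spirit of (1), we ask that someone who sees only the current curve cannot transform it into a better curve of admissible length. The gain from the best transformation is the *swap regret*, a notion that originates in calibrated forecasting [5, 6].

With $N$ actions, swap regret $O(\sqrt{NT\log N})$ is attainable [6]. Peng and Rubinstein [7] and Dagan, Daskalakis, Fishelson and Golowich [8] reach average swap regret $\varepsilon$ in $(\log N/\varepsilon)^{O(1/\varepsilon)}$ rounds. On a Hausdorff net of curves, these results give the rate $T/\log T$, up to iterated logarithms. Both papers also prove lower bounds, of order $\min\{T/\log T,\sqrt{N^{1-o(1)}T}\}$ in [7]. Lower bounds are known too for extensive-form games [9] and for high-dimensional calibration [10, 11]. In particular, [12] obtains for calibration in large dimension $m$ a bound of $m^{\Omega(1/\varepsilon)}$ rounds, which has the same shape as our Theorem 1.

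These lower bounds use arbitrary loss vectors, or outcomes whose dimension grows with the horizon. In our problem the adversary may have only one point of the plane to choose in each round, and the forecaster has all curves of a given length. We know of no earlier work on its swap regret. The argument has three parts.

1. We attach random points to the nodes of a tree indexed by time. Tree-structured adversaries come from [7, 8], random marks that cannot be guessed in advance from [9], and a similar averaging of marks along a branch is used in [10].
2. We show that any curve can give up a little length at almost no cost, unless one fixed curve already beats it. With probability at least $4/5$, the freed length pays for detours that improve the curve at *every* later round. This gives the lower bounds.
3. For the matching upper bounds we use the multiscale scheme of [7, 8]. For fixed $L$ we first sort the rounds by their best coarse polygonal line. The errors of the two steps multiply, which improves $T/\log T$ to about $T/(\log T)^3$. This part uses Hart's minimax approach to calibration [13].

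## 2 Notation

Let $d\ge2$ and $L\ge1$, and let $\mathbf B$ be the closed unit ball of $\mathbb R^d$. A ball of radius $R$ is handled by replacing $L$ with $L/R$ and multiplying losses by $R^2$.

Let $\mathcal F_L$ be the set of curves in $\mathbf B$ of length at most $L$, parameterized as $L$-Lipschitz maps on $[0,1]$. It is compact for the uniform distance. Let $\mathcal F^\Delta_{k,L}\subset\mathcal F_L$ be the finite set of polygonal lines, run at constant speed, that have at most $k$ segments and vertices in $\Delta\mathbb Z^d$. For a point $x\in\mathbf B$ and a probability $\mu$ on $\mathbf B$, put

$$\ell(\mathbf f,x)=\min_s|\mathbf f(s)-x|_2^2\in[0,4],\qquad \ell(\mathbf f,\mu)=\int\ell(\mathbf f,x)\,\mathrm d\mu(x).$$

Within $\mathbf B$, moving $x$ by $\varepsilon$, or moving $\mathbf f$ by $\varepsilon$ in Hausdorff distance, changes the loss by at most $4\varepsilon$.

As in [3], the sequence $(x_t)_{1:T}$ in $\mathbf B$ is fixed in advance. A *procedure* chooses $\hat{\mathbf f}_t\in\mathcal F_L$ as a measurable function of $(x_s)_{1:(t-1)}$ and of its own randomness. It may know all parameters of the problem. For a map $\varphi:\mathcal F_L\to\mathcal F_L$, let

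$$\mathcal R_T(\varphi)=\sum_{t=1}^T\Big[\ell(\hat{\mathbf f}_t,x_t)-\ell\big(\varphi(\hat{\mathbf f}_t),x_t\big)\Big].$$

Constant maps give the regret studied in [3]. The swap regret is

$$\sup_\varphi\mathcal R_T(\varphi)=\sum_{\mathbf f}\Big[\sum_{t:\hat{\mathbf f}_t=\mathbf f}\ell(\mathbf f,x_t)-\min_{\mathbf g\in\mathcal F_L}\sum_{t:\hat{\mathbf f}_t=\mathbf f}\ell(\mathbf g,x_t)\Big].$$

It vanishes exactly when each output is an empirical principal curve, in the sense of [2], of the observations on which it was used. Define

$$\mathcal V_T(L,\sigma)=\inf_{\text{procedures}}\ \sup_{(x_t)_{1:T}}\ \mathbb E\sup_\varphi\mathcal R_T(\varphi),$$

where the sequences are restricted by $\min_{\mathbf f\in\mathcal F_L}\sum_t\ell(\mathbf f,x_t)\le\sigma^2T$. Write $\mathcal V_T(L)$ for the same quantity without this restriction.

Our upper bounds use the following version of the scheme of [7, 8].

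---

**Algorithm 1** Gibbs sampling at a random time scale

1. **Input**: a set $\mathcal G$ of $N$ curves, and integers $M\ge2$, $J\ge1$.
2. **Initialization**: draw $j$ uniformly in $\{1,\dots,J\}$ and set $\lambda=M^{-j}\sqrt{\log N/(2M)}$. Divide time into blocks of $M^j$ rounds and epochs of $M$ blocks.
3. **For each block**: let $S(\mathbf g)$ be the cumulative loss of $\mathbf g$ in the earlier blocks of the current epoch. Draw $\mathbf g\in\mathcal G$ with probability proportional to $e^{-\lambda S(\mathbf g)}$ and output it throughout the block.

---

## 3 Regret bounds

Our first result concerns data that lie close to a curve.

**Theorem 1.** *Let $d\ge2$ and $b>2$. There are $c,C,T_0>0$, depending only on $d$ and $b$, such that for all $T\ge T_0$, $L\ge1$ and*

$$T^{-1/(20d)}\le\sigma\le\min\big\{(\log T)^{-b},\,L^{-1/(d-1)}\big\},$$

*we have*

$$c\,\sigma^2T\,\frac{\log(1/\sigma)}{\log T}\le\mathcal V_T(L,\sigma)\le C\,\sigma^2T\,\frac{\log(1/\sigma)}{\log T}.$$

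In this range, reducing the swap regret to a fraction $\varepsilon$ of $\sigma^2T$ takes $(1/\sigma)^{\Theta(1/\varepsilon)}$ rounds. The lower bound holds even if every observation is within distance $\sigma$ of a curve known in advance. All our lower bounds also hold for the smaller quantity $\sup_\varphi\mathbb E\,\mathcal R_T(\varphi)$, in which $\varphi$ cannot depend on the random draws of the procedure.

A long curve can pass close to every point of $\mathbf B$, so for large $L$ no condition on the data is needed.

**Corollary 1.** *Let $d\ge2$ and $b>2$. There are $c,C,T_0>0$, depending only on $d$ and $b$, such that for $T\ge T_0$ and $(\log T)^{b(d-1)}\le L\le T^{1/40}$,*

$$c\,L^{-2/(d-1)}\,\frac{T\log L}{\log T}\le\mathcal V_T(L)\le C\,L^{-2/(d-1)}\,\frac{T\log L}{\log T}.$$

We next keep the length fixed.

**Theorem 2.** *Let $d\ge2$ and $L\ge1$. There are $c,C,T_0>0$, depending only on $d$ and $L$, such that for $T\ge T_0$,*

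$$\frac{c\,T}{(\log T)^5}\le\mathcal V_T(L)\le C\,T\Big(\frac{\log\log T}{\log T}\Big)^3.$$

The average swap regret can therefore be made to vanish, but only like a power of $1/\log T$. We do not determine the exact power between 3 and 5. The upper bound also shows that Theorem 1 would be false for $0<b<1$. Our upper bounds make no claim of computational efficiency, and the one in Theorem 2 is an existence result.

The obstruction persists for polygonal lines on a lattice.

**Corollary 2.** *Let $d\ge2$ and $L\ge1$. There are $c,C,T_0>0$, depending only on $d$ and $L$, with the following property. If $T\ge T_0$, $k\ge C(\log T)^{5/2}$ and $0<\Delta\le k^{-3}$, then for every procedure with values in $\mathcal F^\Delta_{k,L}$ there are a sequence and a map $\varphi:\mathcal F^\Delta_{k,L}\to\mathcal F^\Delta_{k,L}$ such that*

$$\mathbb E\,\mathcal R_T(\varphi)\ge cT/(\log T)^5.$$

Take $k$ of order $(\log T)^{5/2}$ and $\Delta=k^{-3}$. Exponential weights then has regret $O(\sqrt{kT\log k})$ against fixed lines, in line with [3]. For the swap regret, no remainder of the form $C(k/\Delta)^AT^{1-\alpha}$ can hold for all $k$, $\Delta$ and $T$, whatever $A$ and $\alpha>0$. Some growth of the class is necessary here, since [6] gives a $\sqrt T$ rate on any fixed finite class.

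## 4 Proofs

### 4.1 The lower bound

**Proposition 1.** *There is $c_d>0$, depending only on $d$, with the following property. Let $M\ge2$ and $D\ge1$ be integers with $T\le M^D$, and let*

$$0<\sigma\le\min\Big\{L^{-1/(d-1)},\ \frac{c_d}{MD^2\log M}\Big\}.$$

*There is a curve $\mathbf f^\circ\in\mathcal F_L$ such that every procedure admits a sequence within distance $\sigma$ of $\mathbf f^\circ$, and a Borel map $\varphi$, for which $\mathbb E\,\mathcal R_T(\varphi)\ge c_d\,\sigma^2T/D$.*

The proof occupies this subsection. Set

$$r=\frac1{20},\qquad a=\frac rd,\qquad\kappa=\frac{(a/8)^d}{16},\qquad w=\lceil\log_2(16M)\rceil,$$

$$h=\kappa\sigma,\qquad\beta=\frac{2\sigma^2}{r^2},\qquad\theta=\frac{64MDwh}{r^2},\qquad\gamma=\frac{h^2}{16D}.$$

Since $w\le9\log M$, a small enough $c_d$ ensures $MD^2w\sigma\le\kappa r^4/8192$. This implies

$$\beta\le\tfrac12,\qquad\theta\le1,\qquad4\theta\beta\le\gamma.\tag{2}$$

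**The support of the data.** Let $n=\lfloor L^{1/(d-1)}\rfloor$, so that $n\sigma\le1$ and $2^{1-d}L\le n^{d-1}\le L$. With $e_1$ the first basis vector, put

$$Q=[-a,0]\times[0,na\sigma]^{d-1},\qquad z_0=9re_1.$$

The box $Q$ lies within distance $r$ of the origin. Divide it into $n^{d-1}$ bars parallel to $e_1$, whose sections are cubes of side $a\sigma$. Let $\mathbf f^\circ$ run back and forth along their axes, passing each time to an adjacent bar, and then go straight to $z_0$. Its length is at most $2an^{d-1}+10r\le L$. It contains $z_0$ and passes within distance $\sigma$ of every point of $Q$.

At the smaller scale $h$, no admissible curve covers much of $Q$. The $h$-neighbourhood of any $\mathbf f\in\mathcal F_L$ is covered by at most $2L/h$ cubes of side $4h$, while $Q$ has volume at least $a^d2^{1-d}L\sigma^{d-1}$. So for $Z$ uniform on $Q$,

$$\mathbb P\big(\operatorname{dist}(Z,\mathbf f)<h\big)\le(8/a)^d\kappa^{d-1}\le1/16.\tag{3}$$

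Call *admissible* any law $(1-\beta)\nu+\beta\delta_{z_0}$ with $\nu$ a probability on $Q$. The atom at $z_0$ is heavy enough that a good curve must travel towards it. It is also light enough that part of this length can be taken back cheaply.

**Lemma 1.** *Every $\mathbf f\in\mathcal F_L$ has at least one of the following properties.*

*(i) $\ell(\mathbf f^\circ,\mu)\le\ell(\mathbf f,\mu)-\sigma^2$ for every admissible $\mu$.*

*(ii) There is a curve $\mathbf f'$ in $\mathbf B$, of length at most $L-\theta r^2/4$, such that $\ell(\mathbf f',z)\le\ell(\mathbf f,z)$ for all $z\in Q$ and $\ell(\mathbf f',z_0)\le\ell(\mathbf f,z_0)+4\theta$.*

*Proof.* If $\operatorname{dist}(0,\mathbf f)>2r$, then $\ell(\mathbf f,\cdot)\ge r^2$ on $Q$. If $\operatorname{dist}(z_0,\mathbf f)>r$, then $\ell(\mathbf f,z_0)\ge r^2$. In either case $\ell(\mathbf f,\mu)\ge\beta r^2=2\sigma^2$ for admissible $\mu$. Since $\ell(\mathbf f^\circ,\mu)\le\sigma^2$, property (i) holds.

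Otherwise the first coordinate of $\mathbf f$ takes a value at most $2r$ and a value at least $8r$. Some subarc then lies in the slab $\{4r\le\langle x,e_1\rangle\le5r\}$ and joins its two faces. Each point of $Q\cup\{z_0\}$ is within $3r$ of $\mathbf f$ and at least $4r$ away from the slab. Replacing the subarc by its chord therefore increases neither the length nor the loss at these points.

Let $\mathbf f'$ be the image of the resulting curve under

$$\Psi(x)=x-\theta\max\{\langle x,e_1\rangle,0\}\,e_1.$$

This map is 1-Lipschitz and fixes every point of $Q$, including the origin. So it maps $\mathbf B$ into itself, lengthens no arc, and increases no distance to a point of $Q$. It moves points of $\mathbf B$ by at most $\theta$, which gives the bound at $z_0$. Finally, let $u\le2$ and $u'$ be the lengths of the chord and of its image. Then $u^2-u'^2=(2\theta-\theta^2)r^2\ge\theta r^2$, so $u-u'\ge\theta r^2/4$. ∎

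**The random sequence.** Take the complete $M$-ary tree of depth $D$, and number its leaves from left to right starting at 1. Give each non-root node $w$ *marks*, all independent and uniform on $Q$. For $t\le T$, let $\Gamma_t$ be the set of the $D$ non-root nodes on the path to leaf $t$, and let $\nu_t$ be the empirical measure of their $Dw$ marks. Given the marks, draw the $x_t$ independently with laws

$$\mu_t=(1-\beta)\nu_t+\beta\delta_{z_0}.$$

A non-root node is *fresh at time $s$* if all leaves of its subtree have numbers at least $s$. Such a node belongs to no $\Gamma_t$ with $t<s$. The marks of the fresh nodes are therefore jointly independent of $\hat{\mathbf f}_s$.

**Lemma 2.** *Fix $\mathbf f\in\mathcal F_L$ and $s\le T$. There is an event of probability at least $4/5$, determined by the marks of the nodes fresh at time $s$, on which some $\mathbf g\in\mathcal F_L$ satisfies*

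$$\ell(\mathbf g,\mu_t)-\ell(\mathbf f,\mu_t)\le\begin{cases}\gamma&\text{for all }t<s,\\-3\gamma&\text{for all }s\le t\le T.\end{cases}$$

*Proof.* In case (i) of Lemma 1, take $\mathbf g=\mathbf f^\circ$, since $\sigma^2\ge3\gamma$. Suppose now that (ii) holds.

Call a node *served* if at least half of its marks are at distance less than $h$ from $\mathbf f$. Nodes are served independently. By (3), each is served with probability

$$p\le2^w16^{-w/2}=2^{-w}\le\frac1{16M}.$$

Call a fresh node *maximal* if its parent is not fresh. That parent is then an ancestor of leaf $s$, so there are at most $M$ maximal nodes at each height $0,\dots,D-1$. Every $\Gamma_t$ with $t\ge s$ contains one of them.

Declare the maximal nodes *reached*, and recursively declare reached the children of any node that is reached and served. The expected number of reached nodes is at most

$$MD\sum_{i\ge0}(Mp)^i\le\tfrac{16}{15}MD.$$

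By Markov's inequality, their number exceeds $8MD$ with probability at most $2/15$. The expected number of leaves that are both reached and served is at most

$$\sum_{i=0}^{D-1}M\cdot M^ip^{i+1}\le\tfrac1{15}.$$

So with probability at least $4/5$, at most $8MD$ nodes are reached and no reached leaf is served. On this event, the set $A$ of reached unserved nodes meets every $\Gamma_t$ with $t\ge s$: start at the maximal node of $\Gamma_t$ and descend to the first unserved node.

Call *targets* the marks of nodes in $A$ that are at distance at least $h$ from $\mathbf f$. There are at most $8MDw$ of them. Let $\mathbf f'$ be given by (ii). For each target $z$, insert a detour at a point of $\mathbf f'$ nearest to $z$. The detour goes straight towards $z$ for a distance $\min\{h,\operatorname{dist}(z,\mathbf f')\}$ and returns. The detours stay in $\mathbf B$ and have total length at most $16MDwh=\theta r^2/4$. The resulting curve $\mathbf g$ thus belongs to $\mathcal F_L$.

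Compared with $\mathbf f$, the curve $\mathbf g$ has no larger loss at any point of $Q$. By (2), the atom $z_0$ adds at most $4\theta\beta\le\gamma$ to its loss under $\mu_t$. This proves the bound for $t<s$.

For a target $z$, we have $\operatorname{dist}(z,\mathbf g)\le\operatorname{dist}(z,\mathbf f)-h$, and hence $\ell(\mathbf g,z)\le\ell(\mathbf f,z)-h^2$. If $t\ge s$, at least $w/2$ of the $Dw$ marks defining $\nu_t$ are targets. Therefore

$$\ell(\mathbf g,\mu_t)-\ell(\mathbf f,\mu_t)\le\gamma-(1-\beta)\frac{h^2}{2D}\le-3\gamma.\qquad∎$$

*Proof of Proposition 1.* Fix a dense sequence $(\mathbf g_i)$ in $\mathcal F_L$. Given the marks, say that a pair $(s,i)$ with $s\le T$ *refutes* $\mathbf f$ if $\ell(\mathbf g_i,\mu_t)-\ell(\mathbf f,\mu_t)$ is less than $2\gamma$ for all $t<s$ and less than $-2\gamma$ for all $s\le t\le T$.

Put $\varphi(\mathbf f)=\mathbf g_i$ for the lexicographically smallest refuting pair $(s,i)$, and $\varphi(\mathbf f)=\mathbf f$ if there is none. This is a Borel function of $\mathbf f$ and the marks.

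Fix $t$. By Lemma 2, density, and the independence noted above, $\hat{\mathbf f}_t$ is refuted by some pair $(t,i)$ with probability at least $4/5$. The smallest refuting pair then has $s\le t$, so

$$\ell(\hat{\mathbf f}_t,\mu_t)-\ell\big(\varphi(\hat{\mathbf f}_t),\mu_t\big)\ge2\gamma.$$

In every case this difference is at least $-2\gamma$. Its expectation is therefore at least $6\gamma/5$.

Given the marks and $\hat{\mathbf f}_t$, the point $x_t$ has law $\mu_t$. Summing over $t$ gives $\mathbb E\,\mathcal R_T(\varphi)\ge\gamma T$, where the expectation covers the marks, the sequence and the procedure. The marks and the sequence are independent of the randomness of the procedure, so the inequality holds for some fixed realization of them. This fixes both $(x_t)_{1:T}$ and $\varphi$. Since $\gamma=\kappa^2\sigma^2/(16D)$, it remains to take $c_d\le\kappa^2/16$. ∎

### 4.2 Proofs of Theorem 1 and Corollary 1

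The next lemma is the telescoping argument of [7, 8], in the form that we need. Let $\mathcal B_j$ be the partition of the rounds into consecutive blocks of length $M^j$, the last of which may be shorter.

**Lemma 3.** *Run Algorithm 1 on fixed losses $\ell_1,\dots,\ell_n:\mathcal G\to[0,4]$. Then*

$$\mathbb E\Big[\sum_t\ell_t(\hat{\mathbf f}_t)-\sum_{I\in\mathcal B_j}\min_{\mathcal G}\sum_{t\in I}\ell_t\Big]\le\frac1J\Big[\min_{\mathcal G}\sum_t\ell_t-\sum_t\min_{\mathcal G}\ell_t\Big]+3\big(n+M^{J+1}\big)\sqrt{\frac{\log N}M}.$$

*Proof.* Let $W_j=\sum_{I\in\mathcal B_j}\min_{\mathcal G}\sum_{t\in I}\ell_t$. Over at most $M$ steps with losses in $[0,H]$, exponential weights with parameter $H^{-1}\sqrt{8\log N/M}$ has expected regret at most $H\sqrt{M\log N/2}$ [14, Theorem 2.2]. Apply this in each epoch, with $H=4M^j$. There are at most $n/M^{j+1}+1$ epochs. So given $j$, the expected loss is at most

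$$W_{j+1}+3(n+M^{j+1})\sqrt{\log N/M}.$$

Subtract $W_j$ and average over $j$. The differences telescope to $(W_{J+1}-W_1)/J$. Finally, $W_{J+1}\le\min_{\mathcal G}\sum_t\ell_t$ and $W_1\ge\sum_t\min_{\mathcal G}\ell_t$. ∎

For $\varepsilon\le1$, partition $\mathbf B$ into at most $C\varepsilon^{-d}$ cells of diameter at most $\varepsilon$. Two curves that meet the same cells are at Hausdorff distance at most $\varepsilon$. Keeping one curve for each pattern of cells gives an $\varepsilon$-net $\mathcal G_\varepsilon\subset\mathcal F_L$ with $\log|\mathcal G_\varepsilon|\le C\varepsilon^{-d}$, where $C$ depends only on $d$.

If $\mathcal G\supset\mathcal G_\varepsilon$ and the output is constant on each set $I$ of a partition of the rounds, then

$$\sup_\varphi\mathcal R_T(\varphi)\le\sum_t\ell(\hat{\mathbf f}_t,x_t)-\sum_I\min_{\mathbf g\in\mathcal G}\sum_{t\in I}\ell(\mathbf g,x_t)+4\varepsilon T.\tag{4}$$

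*Proof of Theorem 1.* For the upper bound, run Algorithm 1 with

$$\varepsilon=\sigma^3,\qquad\mathcal G=\mathcal G_\varepsilon,\qquad M=\lceil\sigma^{-6d}\rceil,\qquad J=\lfloor\log T/\log M\rfloor-1.$$

Then $\sqrt{\log N/M}\le C\sigma^3$ and $M^{J+1}\le T$. Since $M\le2T^{3/10}$, we have $J\ge\log T/(3\log M)\ge1$ for large $T$. Lemma 3 and (4) give, for every sequence,

$$\mathbb E\sup_\varphi\mathcal R_T(\varphi)\le C\,\frac{\log(1/\sigma)}{\log T}\min_{\mathbf f\in\mathcal F_L}\sum_t\ell(\mathbf f,x_t)+C\sigma^3T.\tag{5}$$

The upper bound follows because $\sigma\le1/\log T$.

For the lower bound, put $\eta=(b-2)/(2b)$, $M=\lceil\sigma^{-\eta}\rceil$ and $D=\lceil\log T/\log M\rceil$. For large $T$ we have $2\le M\le T$, so $D\le2\log T/\log M\le3\sigma^{-1/b}$. Hence

$$\sigma MD^2\log M\le C\sigma^\eta\log(1/\sigma).$$

The right side tends to zero as $T\to\infty$, uniformly over the allowed $\sigma$. So Proposition 1 applies, and $1/D\ge\eta\log(1/\sigma)/(2\log T)$ gives the result. ∎

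*Proof of Corollary 1.* The value $\sigma=L^{-1/(d-1)}$ is in the range of Theorem 1, and $\mathcal V_T(L)\ge\mathcal V_T(L,\sigma)$. This is the lower bound.

For the upper bound, divide $[-1,1]^d$ into $m^{d-1}$ equal bars, where $m=\lfloor(L/4)^{1/(d-1)}\rfloor$. A back-and-forth path along their axes has length at most $4m^{d-1}\le L$. Its projection on $\mathbf B$ belongs to $\mathcal F_L$ and passes within $C\sigma$ of every point of $\mathbf B$. The minimum in (5) is therefore at most $C\sigma^2T$ for every sequence. ∎

### 4.3 Proofs of Theorem 2 and Corollary 2

We need an auxiliary approximation bound, obtained by a Carathéodory-type reduction.

**Lemma 4.** *Let $k\ge3d+3$ and $0<\Delta\le k^{-3}$. For every $\mathbf f\in\mathcal F_L$ and every probability $\mu$ on $\mathbf B$, some $\mathbf g\in\mathcal F^\Delta_{k,L}$ satisfies $\ell(\mathbf g,\mu)\le\ell(\mathbf f,\mu)+CL^2/k^2$, where $C$ depends only on $d$.*

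*Proof.* At a cost of $k^{-2}$, replace $\mathbf f$ by an inscribed polygonal line. If this is a single point, go directly to the last paragraph of the proof. Otherwise cut it into $q=\lfloor k/(3d+3)\rfloor$ arcs of equal length $\rho\le L/q$.

Consider one arc, with starting point $y_0$ and nonzero edge vectors $u_1,\dots,u_m$. The polytope

$$\Big\{\omega\in\mathbb R_+^m:\ \sum_i\omega_iu_i=\sum_iu_i,\quad\sum_i\omega_i|u_i|_2=\rho\Big\}$$

is bounded and contains $(1,\dots,1)$. Its vertices have at most $d+1$ nonzero coordinates. Choose a random vertex $\omega$ with mean $(1,\dots,1)$, and replace the edges by $\omega_1u_1,\dots,\omega_mu_m$. The new arc has the same endpoints and length, and at most $d+1$ segments.

A point $y=y_0+\sum_{i<j}u_i+\tau u_j$ of the old arc corresponds to the point $Y=y_0+\sum_{i<j}\omega_iu_i+\tau\omega_ju_j$ of the new one. Since $\mathbb EY=y$ and $|Y-y_0|_2\le\rho$,

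$$\mathbb E|Y-x|_2^2\le|y-x|_2^2+\rho^2\qquad\text{for every }x.$$

Do this on every arc and integrate in $x$. Some realization has at most $(d+1)q$ segments and increases the loss under $\mu$ by at most $\rho^2$.

This line may leave $\mathbf B$. Split each segment into at most three pieces where it meets the unit sphere, and project on $\mathbf B$. This increases neither length nor loss. Each outside piece becomes a great-circle arc of length at most $\min\{\rho,\pi\}$, which lies within $\rho^2/8$ of its chord. Replacing these arcs by their chords costs at most $\rho^2/2$, and leaves a line in $\mathcal F_L$ with at most $k$ segments.

Finally, let $\delta=\sqrt d\,k\Delta\le\sqrt d/k^2<1$. Multiply the vertices by $1-\delta$ and round them to the nearest lattice points. They remain in $\mathbf B$, and the length is at most $(1-\delta)L+\delta\le L$. Every point of the line moves by at most $2\delta$, which costs at most $8\delta$. ∎

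*Proof of Theorem 2.* For the lower bound, apply Proposition 1 with $M=2$, $D=\lceil\log_2T\rceil$ and $\sigma=c_d/(2D^2)$. The condition $\sigma\le L^{-1/(d-1)}$ holds for large $T$.

For the upper bound, set

$$k=\Big\lfloor\frac{\log T}{8d\log\log T}\Big\rfloor,\qquad\Delta=k^{-3},\qquad\mathcal P=\mathcal F^\Delta_{k,L},\qquad\varepsilon=(\log T)^{-3},$$

$$\mathcal G=\mathcal G_\varepsilon\cup\mathcal P,\qquad M=\lceil(\log T)^{6d}\rceil,\qquad J=\Big\lfloor\frac{\log T}{2\log M}\Big\rfloor-1.$$

For large $T$, with $N=|\mathcal G|$,

$$|\mathcal P|\le(3k^3)^{d(k+1)}\le\sqrt T,\qquad M^{J+1}\le\sqrt T,\qquad\sqrt{\log N/M}\le C\varepsilon.\tag{6}$$

*Step 1: reduction to a known law.* Round the observations to a finite $\varepsilon$-net $\mathcal X\subset\mathbf B$. This changes each $\mathcal R_T(\varphi)$ by at most $8\varepsilon T$. Deterministic procedures with values in $\mathcal G$, played against sequences in $\mathcal X^T$, form a finite zero-sum game with payoff $\sup_\varphi\mathcal R_T(\varphi)$. By the minimax theorem, it suffices to give, for each law on $\mathcal X^T$, a randomized procedure with small expected swap regret under that law.

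Fix such a law, and let $\mu_t$ be the conditional law of $x_t$ given $(x_s)_{1:(t-1)}$.

*Step 2: sorting the rounds.* Let $\mathbf p_t$ minimize $\ell(\cdot,\mu_t)$ over $\mathcal P$, with a fixed rule for ties. It is known before round $t$. For each $\mathbf p\in\mathcal P$, run a separate copy of Algorithm 1 on the rounds with $\mathbf p_t=\mathbf p$, using the losses $\ell_t=\ell(\cdot,\mu_t)$. All copies use the same $j$. Their blocks form a partition of $\{1,\dots,T\}$.

Given the sequence, the rounds and the losses of each copy are fixed, so Lemma 3 applies. For the copy $\mathbf p$, the bracket on the right side of that lemma is at most

$$\sum_{t:\mathbf p_t=\mathbf p}\Big[\ell(\mathbf p,\mu_t)-\min_{\mathbf g\in\mathcal G}\ell(\mathbf g,\mu_t)\Big].$$

By Lemma 4, each term is at most $CL^2/k^2$. Summing over the copies and using (6),

$$\mathbb E\Big[\sum_t\ell(\hat{\mathbf f}_t,\mu_t)-\sum_I\min_{\mathbf g\in\mathcal G}\sum_{t\in I}\ell(\mathbf g,\mu_t)\Big]\le\frac{CL^2T}{Jk^2}+C\varepsilon T.\tag{7}$$

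*Step 3: return to the observations.* Put $\xi_t(\mathbf g)=\ell(\mathbf g,\mu_t)-\ell(\mathbf g,x_t)$. We have $\mathbb E\,\xi_t(\hat{\mathbf f}_t)=0$. So replacing $\mu_t$ by $x_t$ on the left of (7) adds at most

$$\mathbb E\sum_I\max_{\mathbf g\in\mathcal G}\sum_{t\in I}\xi_t(\mathbf g).\tag{8}$$

Condition on $j$. By (6), there are at most $T/M^j+|\mathcal P|\le2T/M^j$ blocks. Number them $I_1,I_2,\dots$ in the order in which they open, with $I_i$ empty if there are fewer than $i$ blocks. The event $\{t\in I_i\}$ is determined before $x_t$ is drawn, and $|I_i|\le M^j$. Hoeffding's lemma, applied conditionally at each round, gives for every $u>0$

$$\mathbb E\exp\Big(u\sum_{t\in I_i}\xi_t(\mathbf g)-2u^2|I_i|\Big)\le1.$$

Summing over $\mathbf g$ and using Jensen's inequality,

$$\mathbb E\max_{\mathbf g\in\mathcal G}\sum_{t\in I_i}\xi_t(\mathbf g)\le\inf_{u>0}\Big(\frac{\log N}u+2uM^j\Big)\le3\sqrt{M^j\log N}.$$

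As $j\ge1$, the quantity (8) is at most $6T\sqrt{\log N/M}\le C\varepsilon T$. Together with (4) and (7), this yields

$$\mathcal V_T(L)\le\frac{CL^2T}{Jk^2}+C\varepsilon T.$$

Both $J$ and $k$ are of order $\log T/\log\log T$, which completes the proof. ∎

*Proof of Corollary 2.* Apply Proposition 1 as in the proof of Theorem 2. It gives a fixed sequence and a fixed map $\varphi$ with $\mathbb E\,\mathcal R_T(\varphi)\ge c'T/(\log T)^5$. For each $\mathbf f\in\mathcal F^\Delta_{k,L}$ that is output with positive probability, apply Lemma 4 to the curve $\varphi(\mathbf f)$ and to the probability proportional to

$$\sum_t\mathbb P(\hat{\mathbf f}_t=\mathbf f)\,\delta_{x_t}.$$

Replace $\varphi(\mathbf f)$ by the resulting line, and map every other line of $\mathcal F^\Delta_{k,L}$ to itself. This lowers $\mathbb E\,\mathcal R_T(\varphi)$ by at most $C'L^2T/k^2$. If $k\ge C(\log T)^{5/2}$ with $C$ large enough, that is at most half of $c'T/(\log T)^5$. ∎

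## Bibliographie

[1] T. Hastie and W. Stuetzle (1989), *Principal curves*, Journal of the American Statistical Association, 84:502–516.

[2] B. Kégl, A. Krzyżak, T. Linder and K. Zeger (2000), *Learning and design of principal curves*, IEEE Transactions on Pattern Analysis and Machine Intelligence, 22:281–297.

[3] L. Li, B. Guedj and S. Loustau, *Courbes principales dans un contexte d'apprentissage en ligne*.

[4] B. Guedj and L. Li (2018), *Sequential learning of principal curves: summarizing data streams on the fly*, arXiv:1805.07418.

[5] D. Foster and R. Vohra (1998), *Asymptotic calibration*, Biometrika, 85:379–390.

[6] A. Blum and Y. Mansour (2007), *From external to internal regret*, Journal of Machine Learning Research, 8:1307–1324.

[7] B. Peng and A. Rubinstein (2024), *Fast swap regret minimization and applications to approximate correlated equilibria*, STOC; arXiv:2310.19647.

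[8] Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich (2024), *From external to swap regret 2.0: an efficient reduction and oblivious adversary for large action spaces*, STOC.

[9] C. Daskalakis, G. Farina, N. Golowich, T. Sandholm and B. H. Zhang (2024), *A lower bound on swap regret in extensive-form games*, arXiv:2406.13116.

[10] B. Peng (2025), *High dimensional online calibration in polynomial time*, arXiv:2504.09096.

[11] M. Fishelson, N. Golowich, M. Mohri and J. Schneider (2025), *High-dimensional calibration from swap regret*, arXiv:2505.21460.

[12] *Sharp bounds for high-dimensional online calibration*, preprint, arXiv:2612.46695.

[13] S. Hart (2022), *Calibrated forecasts: the minimax proof*, arXiv:2209.05863.

[14] N. Cesa-Bianchi and G. Lugosi (2006), *Prediction, Learning, and Games*, Cambridge University Press, New York.
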